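# Projection-based Controllers Can Move Poles One at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A projection-based controller (PBC) keeps its input-output pair in a sector. The known dissipativity-based design applies to plants that every constant gain in the sector already stabilizes. We study what PBCs can do without dissipativity, for minimal single-input single-output linear plants. We extend the root locus to periodic gains and prove that a stabilizing PBC exists whenever each pole can be moved separately into the left half-plane along this locus, using gains inside the sector. No single gain has to work for all poles. For positively homogeneous PBCs the condition is also necessary, under a frequency-separation assumption. If the sector may be chosen freely, every such plant with relative degree at least three and no zero at the origin can be given any decay rate. This includes plants that no stable linear time-invariant controller stabilizes, and we show that no homogeneous PBC stabilizes them either. A zero at the origin combined with an odd number of right half-plane poles rules out all PBCs.

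## 1 Introduction

Projection-based controllers, such as the hybrid integrator-gain system (HIGS) [2], were introduced to escape limitations of linear time-invariant (LTI) control [3]. Chu, van den Eijnden and Heemels [1] showed that a sector matched to a detectable dissipative plant gives global asymptotic stability for almost any unprojected controller dynamics. They suggested using the remaining freedom for performance. However, a constant gain stabilizes each of their plants too. This leaves a basic question open: what can the unprojected dynamics achieve that the gains in the sector cannot?

A linear plant with a sector-constrained input is a bilinear system. Colonius and Kliemann [5] characterized open-loop null controllability of such systems by Lyapunov exponents. Stabilization has been obtained with sampled discontinuous state feedback [6], hybrid output feedback [7] and periodic gains [8]. These methods use a clock or a discrete state. The unprojected dynamics of a PBC are continuous and time-invariant, and all its states must converge from every initial condition. Stabilization of this kind is subject to degree obstructions [9, 10], so the earlier results do not carry over.

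Our main contribution is a root-locus principle for PBCs acting on minimal single-input single-output linear plants.

- **Sufficiency (Theorem 1).** In a prescribed sector, it suffices that each branch of an extended root locus visits the left half-plane. Different branches may need different gains. The controller retains the guarantee of [1] for all dissipative plants matched to the sector.
- **Necessity (Theorems 2 and 3).** For positively homogeneous PBCs, which include HIGS and all projected LTI controllers, we prove a converse. Under a frequency-separation assumption, it gives a necessary and sufficient condition for a prescribed decay rate.
- **Free sector (Theorem 4).** Relative degree at least three and the absence of a zero at the origin allow any decay rate.

The last result overcomes the parity interlacing limitation of stable LTI controllers [11]. Time-varying controllers are known to overcome it [12]. Here a time-invariant controller does so, and Theorem 2 shows that it must give up homogeneity.

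Our construction borrows the tracking of an immersed target system from [13]. As in reference governors [14], the target is advanced only while the tracking error is small. The converse uses the Brouwer degree and the Fuller index [15, 16].

Section 2 describes the closed loop and the problem. Section 3 develops the controller design, and Section 4 contains the main results. Examples follow in Section 5 and conclusions in Section 6.

## 2 System description and problem formulation

### 2.1 System configuration and plant model

Consider the plant
$$\dot x=Ax+bu,\qquad y=cx,\tag{1}$$
with $x\in\mathbb R^n$ and $u,y\in\mathbb R$. Its transfer function is $G=N/D$, where $D(s)=\det(sI-A)$. Its relative degree is $r=n-\deg N$.

**Assumption 1.** The pair $(A,b)$ is controllable and $(c,A)$ is observable.

This assumption holds throughout. Write $A_k=A-kbc$, so that $\det(sI-A_k)=D(s)+kN(s)$. Since $D$ and $N$ are coprime, no eigenvalue of $A_k$ is a zero of $N$, and the eigenvalues are simple for all but finitely many $k$. The letter $C$ denotes constants that may change from line to line.

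**Lemma 1.** *Given $k_1<k_2$ and $\varepsilon_0>0$, there is $\delta_0>0$ with the following property. For every measurable $k(t)\in[k_1,k_2]$ and every nonzero solution of $\dot x=A_{k(t)}x$, the set $\{t\in[0,1]:|cx(t)|\le\delta_0|x(t)|\}$ has measure at most $\varepsilon_0$.*

*Proof.* Suppose not. Normalize $|x(0)|=1$, let $\delta_0\to0$ and take a weak\* limit of the gains. This gives a nonzero solution with $cx=0$ on a set $E$ of positive measure. Almost everywhere on $E$ we have $\dot x=Ax$. A Lipschitz function has zero derivative almost everywhere on its zero set, so induction gives $cA^jx=0$ almost everywhere on $E$ for every $j$. This contradicts observability. ∎

### 2.2 Projection-based control

For a sector $[k_1,k_2]$, put $S(y)=\{ky:k_1\le k\le k_2\}$. Let $\pi_y$ be the nearest-point map onto $S(y)$. The function $(y,v)\mapsto\pi_y(v)$ is globally Lipschitz.

We use the controller class of [1]. The state is $z=(z_1,z_2)\in\mathbb R\times\mathbb R^{m-1}$, the unprojected vector field $f_c(z,y)=(f_1,f_2)$ is continuous, and $u=-z_1$. The projection makes the smallest change in $\dot z$ for which $(\dot y,\dot z_1)$ is tangent to the sector. The Carathéodory solutions $\xi=(x,z)$ are the locally absolutely continuous functions with $z_1\in S(y)$ that satisfy, almost everywhere,
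$$\dot x=Ax-bz_1,\qquad \dot z_2=f_2(z,y),\qquad (f_1(z,y)-\dot z_1)(z_1-v)\ge0\quad\forall v\in S(y).\tag{2}$$

To see this, note that $\dot z_1=k_i\dot y$ almost everywhere on the set where $z_1=k_iy\ne0$ or $z_1=k_iy$ with $y\neq0$. There the inequality says that $k_i\dot y$ is the admissible velocity nearest to $f_1$. Almost everywhere on $\{y=0\}$ we have $\dot y=0$, and only $\dot z_1=0$ is admissible. In the interior, both descriptions give $\dot z_1=f_1$.

Local solutions exist from every initial state with $z_1\in S(y)$ [4]. We call a PBC *homogeneous* if $f_c(Rz,Ry)=Rf_c(z,y)$ for all $R>0$.

Suppose that the $z_2$-dynamics are input-to-state stable (ISS) with respect to $(z_1,y)$. By [1, Theorem 1], the PBC then globally asymptotically stabilizes every detectable $(q,s,r)$-dissipative plant, in the sense of that paper, whose supply rate is negative on the sector away from the origin. For $k_1>0$, this includes its detectable passive nonlinear plants.

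### 2.3 Problem formulation

The loop (2) is *globally asymptotically stable* (GAS) if all solutions extend to $[0,\infty)$, the origin is Lyapunov stable, and all solutions tend to it. It has *rate* $\alpha>0$ if, in addition, $|\xi(t)|\le C\mathrm e^{-\alpha t}|\xi(0)|$ for all solutions.

We ask when a PBC with one of these properties exists, either in a prescribed sector or in a sector chosen by the designer.

## 3 Design of projection-based controllers

Fix a compact interval $I$ and a gain $k_0\in I$ for which $A_0:=A_{k_0}$ has simple eigenvalues. Its eigenvalues $\lambda_j$ with $\operatorname{Im}\lambda_j\ge0$ will be called the *poles*.

### 3.1 The sector root locus

Let $\mathcal K_I$ be the set of measurable $2\pi$-periodic functions with values in $I$. In the weak\* topology it is compact and metrizable. For $\lambda=\mu+i\omega$ with $\omega>0$, and for $k\in\mathcal K_I$, consider
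$$\omega X'(\theta)=(A_{k(\theta)}-\mu)X(\theta).\tag{3}$$
Let $\Psi(\theta)$ be its fundamental matrix, with $\Psi(0)$ the identity. It depends continuously on $(\lambda,k)$, uniformly on $[0,2\pi]$.

**Definition 1.** The *sector root locus* is
$$\mathcal L_I=\{(\lambda,k,x_0):\ \operatorname{Im}\lambda>0,\ k\in\mathcal K_I,\ |x_0|=1,\ \Psi(2\pi)x_0=x_0\}.$$
The *branch* of a nonreal pole $\lambda_j$ is the connected component of $\mathcal L_I$ containing the points $(\lambda_j,k_0,x_0)$ with $x_0$ in the real eigenplane of $\lambda_j$. The branch of a real pole is the component of $\{(\lambda,k)\in\mathbb R\times I:D(\lambda)+kN(\lambda)=0\}$ containing $(\lambda_j,k_0)$. A branch *passes* $-\alpha$ if it contains a point with $\operatorname{Re}\lambda<-\alpha$.

A point of $\mathcal L_I$ describes one motion $x(t)=\mathrm e^{\mu t}X(\omega t)$ of the plant. Other motions under the same gain may grow. Constant gains give the classical root locus.

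### 3.2 Implementing a reference model

**Definition 2.** A *reference model* with defect $\varepsilon$ and rate $\alpha$ consists of smooth maps $g,\phi,k$ on $(\mathbb R^n\setminus\{0\})\times[0,1]$, with values in $\mathbb R^n$, $\mathbb R^n\setminus\{0\}$ and $I$ respectively, such that:

- **(M1)** For some $R>1$, $(g,\phi,k)(Rw,p)=(Rg,R\phi,k)(w,p)$.
- **(M2)** $(g,\phi,k)(w,0)=(A_0w,w,k_0)$.
- **(M3)** $|\partial_w\phi\,g-A_k\phi|\le\varepsilon|\phi|$.
- **(M4)** For some $\alpha'>\alpha$, every solution of $\dot w=g(w,1)$ satisfies $\mathrm e^{\alpha't}w(t)\to0$.

The model is *homogeneous* if (M1) holds for all $R>0$.

The map $\phi(\cdot,p)$ need not be injective, so a model does not define a state feedback. The next result shows that it can nevertheless be implemented without a clock.

**Proposition 1.** *Let $I\subset(k_1,k_2)$. There is $\varepsilon>0$, depending only on the plant, $I$ and the sector, with the following property. If a reference model with defect $\varepsilon$ and rate $\alpha>0$ exists, then some PBC with sector $[k_1,k_2]$ gives rate $\alpha$. Its map $f_c$ is globally Lipschitz and its $z_2$-dynamics are ISS. It is homogeneous if the model is.*

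*Proof.* The controller raises $p$ while the plant tracks $\phi(w,p)$. Otherwise it lowers $p$ to zero, where $w$ can simply be pulled towards $x$.

*Step 1: constants.* Put $C_0=\max_{k\in[k_1,k_2]}\|A_k\|$. Choose a row $K$ and $M\ge1$ such that
$$\|\mathrm e^{(A-bK)t}\|\le M\mathrm e^{-(C_0+2)t},\qquad t\ge0.$$
Let $C_1=\max_{k\in I}\|K-kc\|$, and let $\kappa>0$ be the distance from $I$ to $\{k_1,k_2\}$. By Lemma 1, there is $\delta\in(0,\frac12]$ such that, along every nonzero motion with gain in the sector,
$$M|b|C_1\operatorname{meas}(E\cap[t,t+1])\le1,\qquad E:=\{t:\kappa|y|\le C_1\delta|x|\}.\tag{4}$$
Set $\delta_1=\delta/(12M)$ and $\varepsilon=\delta_1/(24M)$.

Now take a model with this defect. Extend $g$, $\phi$ and $kc\phi$ by zero at $w=0$. By (M1) they are globally Lipschitz in $w$, and $|\phi|$ is comparable to $|w|$. Choose $\eta>0$ with $5\eta|\partial_p\phi|\le\varepsilon|\phi|$, and choose $L>2C_0+C_0/\delta_1+\alpha'$.

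*Step 2: a dynamic state feedback.* Put $e=x-\phi(w,p)$ and $\rho=|e|/|x|$, with $\rho=\infty$ if $x=0$. Let $\chi:[0,\infty]\to[-1,1]$ be Lipschitz, equal to $1$ on $[0,\delta_1]$ and to $-1$ on $[2\delta_1,\infty]$. Consider
$$\begin{aligned}
\dot x&=Ax-b\,\pi_{cx}(kc\phi+Ke),\\
\dot w&=g(w,p)+a\,(x-w),\\
\dot\sigma&=\eta\,(2\chi(\rho)-\sigma).
\end{aligned}\tag{5}$$
Here $p$ is $\sigma$ clipped to $[0,1]$, and $a/L$ is $-\sigma$ clipped to $[0,1]$. The interval $|\sigma|\le3$ is invariant, and $|\dot\sigma|\le5\eta$ on it. We claim that every solution with $|\sigma|\le3$ satisfies $\mathrm e^{\alpha't}(x,w)\to0$.

First let $x(0)\ne0$. Then $x$ never vanishes, and $|\frac{d}{dt}\log|x||\le C_0$. Since $a>0$ only when $\phi=w$, we have, while $\rho\le\delta$,
$$\dot e=(A-bK-a)e+b\Delta-d,\qquad |d|\le2\varepsilon|\phi|\le4\varepsilon|x|.$$
Here $\Delta$ is the amount that $\pi_y$ removes from
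$$kc\phi+Ke=ky+(K-kc)e.$$
Thus $|\Delta|\le C_1|e|$, and $\Delta=0$ outside $E$. Since $a$ is a nonnegative scalar, variation of constants gives
$$\rho(t)\le M\mathrm e^{-2(t-t_0)}\r(t_0)+M\int_{t_0}^t\mathrm e^{-2(t-t')}\big(|b|C_1\mathbf 1_E\,\rho+4\varepsilon\big)\,dt',$$
where the initial value is $\rho(t_0)$. Gronwall's inequality and (4) now yield
$$\rho(t)\le3M\big(\mathrm e^{-(t-t_0)}\rho(t_0)+4\varepsilon\big).\tag{6}$$

Suppose that $\rho(t_0)\le2\delta_1$ at some time. By (6), $\rho$ stays below $\delta$, and eventually below $\delta_1$. Then $\sigma\to2$, so eventually $p=1$ and $a=0$. The claim follows from (M4) and $|x|\le2|\phi|\le C|w|$.

Such a time $t_0$ exists. Otherwise $\sigma\to-2$, so eventually $p=0$ and $a=L$. Then
$$\dot\rho\le-(L-2C_0)\rho+2C_0,$$
which forces $\rho<2\delta_1$, a contradiction.

If $x(0)=0$, then $x\equiv0$, and eventually $\dot w=(A_0-L)w$. This proves the claim.

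*Step 3: making all states converge.* Let $\ell=|(x,w)|$. Replace $\sigma$ by a state $\zeta$, and let $\bar\sigma$ be $\zeta/\ell$ clipped to $[-3,3]$. Use $\bar\sigma$ in the first two equations of (5), and set
$$\dot\zeta=\eta\ell\,(2\chi-\bar\sigma)+\bar\sigma\dot\ell-L'(\zeta-\bar\sigma\ell).\tag{7}$$
Here $\dot\ell$ stands for its expression computed from those two equations, and $L'>\max\{\alpha',\sup|\dot\ell|/\ell\}$. At $\ell=0$, set $(\dot x,\dot w,\dot\zeta)=(0,0,-L'\zeta)$.

This vector field in $\Xi=(x,w,\zeta)$ is globally Lipschitz. Indeed, apart from $-L'\zeta$, each term is $O(\ell)$, is uniformly Lipschitz in $(x,w)$, and has Lipschitz constant $O(\ell)$ in $\bar\sigma$. The gradient of $\bar\sigma$ is $O(1/\ell)$.

For $\ell\ne0$, the ratio $\sigma=\zeta/\ell$ obeys
$$\dot\sigma=\eta(2\chi-\bar\sigma)-(L'+\dot\ell/\ell)(\sigma-\bar\sigma).$$
It enters $[-3,3]$ in finite time, after which (5) holds. Hence $\mathrm e^{\alpha't}\Xi(t)\to0$ for every solution.

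In particular, each initial state with $1\le|\Xi(0)|\le R$ has a time $t\ge1$ at which $\mathrm e^{\alpha't}|\Xi(t)|<|\Xi(0)|$. By compactness, these times can be taken bounded. Scaling by powers of $R$ and iterating gives
$$|\Xi(t)|\le C\mathrm e^{-\alpha't}|\Xi(0)|.$$

Fix $\alpha''\in(\alpha,\alpha')$ and put $V(\Xi(0))=\sup_{t\ge0}\mathrm e^{\alpha''t}|\Xi(t)|$. The supremum is attained on a fixed bounded interval. Therefore $V$ is globally Lipschitz, is comparable to $|\Xi|$, and decays at rate $\alpha''$ along solutions.

*Step 4: the PBC.* Take $z_2=(\hat x,w,\zeta)$, with
$$\dot{\hat x}=A\hat x-bz_1+H(y-c\hat x),$$
where the eigenvalues of $A-Hc$ have real parts below $-\alpha'$. In the equations for $w$ and $\zeta$, replace $x$ by $\hat x$. Finally, put
$$f_1=L''(v-z_1),\qquad v=kc\phi+K(\hat x-\phi).$$
The observer is ISS, and $V(0,w,\zeta)$ is an ISS Lyapunov function for the $(w,\zeta)$-dynamics with input $\hat x$. So the $z_2$-dynamics are ISS.

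Let $\tilde x=\hat x-x$ and $\tilde z=z_1-\pi_y(v)$. By (2) and the nearest-point property,
$$\tilde z\dot z_1\le\tilde zf_1\le-L''\tilde z^2.$$
Since $\pi_y(v)$ is a Lipschitz function of $(x,z_2)$, almost everywhere
$$\dot V\le-\alpha''V+C(|\tilde x|+|\tilde z|),\qquad 
\tfrac{d}{dt}|\tilde z|\le-L''|\tilde z|+C(V+|\tilde x|+|\tilde z|),$$
with $C$ independent of $L''$. For large $L''$, the function $W=V+|\tilde z|/\sqrt{L''}$ satisfies $\dot W\le-\alpha W+C|\tilde x|$. The observer error decays faster than $\mathrm e^{-\alpha t}$. Solutions are therefore complete, and the loop has rate $\alpha$.

Every step preserves homogeneity. ∎

### 3.3 Assembling a model from individual poles

Choose eigenvectors $q_j$ of $A_0$, real for real poles. Write $w=\sum_j\operatorname{Re}(w_jq_j)$, where $w_j\in\mathbb R$ for a real pole and $w_j\in\mathbb C$ otherwise.

**Definition 3.** A *deformation* of $\lambda_j$ with defect $\varepsilon$ consists of smooth maps $\lambda_j(\tau)$, $\phi_j(w_j,\tau)\in\mathbb R^n\setminus\{0\}$ and $k^j(w_j,\tau)\in I$, defined for $w_j\ne0$ and $\tau\in[0,1]$. For a real pole, $\lambda_j(\tau)$ is real. We require that $\phi_j$ and $k^j$ scale as in (M1), that the three maps equal $\lambda_j$, $\operatorname{Re}(w_jq_j)$ and $k_0$ at $\tau=0$, and that
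$$\big|\partial_{w_j}\phi_j\,[\lambda_j(\tau)w_j]-A_{k^j}\phi_j\big|\le\varepsilon|\phi_j|,\qquad \operatorname{Re}\lambda_j(1)<-\alpha.$$

**Proposition 2.** *If every pole has a deformation with defect $\varepsilon/2$ and a common $R$, then there is a reference model with defect $\varepsilon$ and rate $\alpha$. It is homogeneous if the deformations are.*

*Proof.* We deform a pole only where its mode strongly dominates the others. Let $\beta:\mathbb R\to[0,1]$ be smooth, equal to zero on $(-\infty,1]$ and to one on $[2,\infty)$. For large $L$, put
$$\varrho_j=\frac{\big(\sum_{l\ne j}|w_l|^2\big)^{1/2}}{|w_j|},\qquad \tau=p\,\beta\Big(\frac{-\log\varrho_j}{L}\Big),$$
with $\tau=p$ when $\varrho_j=0$. Choose small real $\iota_j$ such that the numbers $\operatorname{Re}\lambda_j+\iota_j$ are distinct.

The regions $\{\varrho_j<1\}$ are disjoint. On the $j$th region, set
$$\begin{aligned}
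\phi&=\phi_j(w_j,\tau)+\sum_{l\ne j}\operatorname{Re}(w_lq_l),\qquad k=k^j(w_j,\tau),\\
g_j&=(\lambda_j(\tau)+p\iota_j)w_j,\\
g_l&=\big(\lambda_l+p\iota_l+\operatorname{Re}(\lambda_j(\tau)-\lambda_j)\big)w_l\qquad(l\ne j).
\end{aligned}$$
Elsewhere, set $\phi=w$, $k=k_0$ and $g_l=(\lambda_l+p\iota_l)w_l$. The two definitions agree for $\varrho_j\ge\mathrm e^{-L}$. The maps are thus smooth and satisfy (M1) and (M2), and $\phi\ne0$ for large $L$.

Along $\dot w=g(w,p)$, any two nonzero components satisfy
$$\frac{d}{dt}\log\frac{|w_l|}{|w_j|}=\operatorname{Re}(\lambda_l-\lambda_j)+p(\iota_l-\iota_j).\tag{8}$$
Hence $|\dot\tau|\le C/L$. The defect is at most
$$\varepsilon/2+C\big(L^{-1}+\mathrm e^{-L}+\max_j|\iota_j|\big),$$
which gives (M3) for large $L$ and small $\iota_j$.

For $p=1$, (8) shows that every solution has $\varrho_j\to0$ for one $j$. Eventually $\tau=1$, and the solution has exponent $\operatorname{Re}\lambda_j(1)+\iota_j$. For small $\iota_j$ this is below $-\alpha$, which proves (M4). ∎

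## 4 Main results

### 4.1 Stabilization in a prescribed sector

**Theorem 1.** *Let $I\subset(k_1,k_2)$ be a compact interval, let $k_0\in I$ give simple poles, and let $\alpha>0$. Suppose that the branch of every pole passes $-\alpha$. Then a homogeneous PBC of order $2n+2$ with sector $[k_1,k_2]$ gives rate $\alpha$. Its map $f_c$ is globally Lipschitz and its $z_2$-dynamics are ISS.*

*Proof.* By Propositions 1 and 2, it suffices to find homogeneous deformations with any prescribed defect $\varepsilon>0$.

A real branch is the graph of $k=-D(\mu)/N(\mu)$ over an interval. Move $\mu$ along it and put $\phi_j=w_jq(\mu)$, where $q(\mu)$ is a smoothly chosen eigenvector. The defect is zero.

For a nonreal pole, take a smooth function $\beta$ on $[0,2\pi]$ that is zero near $0$ and one near $2\pi$. For any triple $(\lambda,k,x_0)$ with $\operatorname{Im}\lambda>0$, $k\in\mathcal K_I$ and $x_0\in\mathbb R^n$, define
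$$\tilde X(\theta)=\Psi(\theta)\big(x_0+\beta(\theta)(\Psi(2\pi)^{-1}x_0-x_0)\big).$$
This function equals $x_0$ at both ends and solves (3) near them. Its periodic extension is therefore smooth if $k$ is smooth. Its residual in (3) is
$$\omega\beta'(\theta)\Psi(\theta)\big(\Psi(2\pi)^{-1}x_0-x_0\big).$$

The triples for which this residual has norm less than $\varepsilon|\tilde X(\theta)|$ for all $\theta$ form an open set $\mathcal V\supset\mathcal L_I$. The space of triples has a base of convex open sets, and smooth gains are dense in it. Since the branch is connected, a finite chain of overlapping convex open subsets of $\mathcal V$ joins $(\lambda_j,k_0,\operatorname{Re}q_j)$ to a point with $\operatorname{Re}\lambda<-\alpha$. Here we normalize $|\operatorname{Re}q_j|=1$.

Choose vertices with smooth gains along this chain. Parametrize the resulting polygonal path smoothly by stopping at each vertex. Then
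$$\phi_j(w_j,\tau)=|w_j|\,\tilde X_\tau(\arg w_j),\qquad k^j(w_j,\tau)=k_\tau(\arg w_j)$$
gives the required deformation. ∎

### 4.2 Necessary conditions

We first replace the discontinuous closed loop by a regular one.

**Lemma 2.** *If (2) is GAS, there are $T>0$ and a locally Lipschitz vector field*
$$F(\xi)=(A_{k(\xi)}x,\ f(\xi)),\qquad k(\xi)\in[k_1,k_2],$$
*whose solutions from the closed unit ball $B$ exist on $[0,2T]$ and satisfy $|\xi(t)|<1/2$ on $[T,2T]$. The maps $k$ and $f$ are smooth away from the origin. If the PBC is homogeneous, $k$ and $f$ can be chosen homogeneous of degrees zero and one, and $F$ is then globally exponentially stable.*

*Proof.* Solutions of (2) are uniformly Lipschitz while they remain in a bounded set. The inequality in (2) need only be checked for $v=k_1y$ and $v=k_2y$, and it is affine in $\dot z_1$. Thus locally uniform limits of solutions are solutions.

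By the Arzelà–Ascoli theorem, GAS is therefore uniform on compact sets of initial states. Write $\bar z=(\pi_y(z_1),z_2)$ and $\bar\xi=(x,\bar z)$. The solutions starting in $\{\bar\xi:\xi\in B\}$ are uniformly bounded, and for some $T$ they all have norm at most $1/4$ for $t\ge T$.

Consider the penalized system
$$\dot x=Ax-b\bar z_1,\qquad \dot z_1=f_1(\bar z,y)-L(z_1-\bar z_1),\qquad \dot z_2=f_2(\bar z,y).\tag{9}$$
Almost everywhere, $\dot{\bar z}_1$ equals $f_1$, $k_1\dot y$ or $k_2\dot y$. On bounded sets, $\bar\xi(t)$ is thus Lipschitz uniformly in $L$. Moreover,
$$\tfrac{d}{dt}|z_1-\bar z_1|\le-L|z_1-\bar z_1|+C,\qquad (f_1-\dot z_1)(\bar z_1-k_iy)\ge0.$$
As $L\to\infty$, it follows that $z_1-\bar z_1\to0$ and that $\dot z_1$ stays bounded, uniformly away from $t=0$. Every subsequential limit of $\bar\xi$ solves (2). Hence, for large $L$, all solutions of (9) from $B$ exist on $[0,2T]$ and have norm at most $1/3$ on $[T,2T]$.

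Fix such an $L$. By the same compactness argument, the bound $1/2$ holds for every vector field sufficiently close to (9) on a large ball. The function $\pi_y(z_1)$ is approximated by $k(\xi)y$ if we cut off $\pi_y(z_1)/y$ towards $k_1$ near $y=0$ and then mollify. Approximate the remaining components smoothly. In the homogeneous case, do this on the unit sphere and extend by scaling. ∎

**Theorem 2.** *Suppose that a PBC with sector $[k_1,k_2]$ makes (2) GAS.*

*(a) There is $k\in[k_1,k_2]$ with $D(0)+kN(0)\ge0$.*

*(b) If the PBC is homogeneous, then for each real $s\ge0$ there is $k\in[k_1,k_2]$ with $D(s)+kN(s)\ge0$.*

*(c) Let the PBC be homogeneous. Let $I\supset[k_1,k_2]$ be a compact interval such that no $A_k$ with $k\in I$ has an eigenvalue in $[0,\infty)$, and let $k_0\in I$ give simple poles. Then the branch of each nonreal pole either passes $0$ or contains points with arbitrarily small $\omega$.*

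*Proof.* Take $F$ from Lemma 2, with flow $\Phi_t$.

(a) No point of $\partial B$ is fixed by $\Phi_t$ for $0<t\le T$, because some multiple of $t$ lies in $[T,2T]$. The homotopy $(\xi-\Phi_t\xi)/t$ therefore shows that $-F$ has degree one on $B$. The same argument on the invariant subspace $x=0$ gives degree one for $-f(0,\cdot)$.

Suppose that $\det(-A_k)<0$ throughout the sector. Then
$$\big(A_{(1-\tau)k(\xi)+\tau k_1}x,\ f((1-\tau)x,z)\big),\qquad 0\le\tau\le1,$$
can vanish only where $x=0$ and $f(0,z)=0$, and hence not on $\partial B$. The product formula at $\tau=1$ gives degree $-1$ for $-F$, a contradiction.

(b) By homogeneity, the field $F(\xi)-s\xi$ has flow $\mathrm e^{-st}\Phi_t$. Apply the argument of (a) to this field.

(c) We use the following facts about the Fuller index [15, 16]. For a smooth family of flows on a compact manifold, let $\Pi$ be the set of triples (point, period, parameter), where the period need not be minimal. Let $\Gamma$ be compact and open in $\Pi$, and let it contain no rest points. Each parameter slice of $\Gamma$ then has a rational index. This index is independent of the parameter, is stable under small perturbations, and vanishes for an empty slice. For finitely many hyperbolic orbits, it is the sum of their fixed-point indices divided by their multiplicities.

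Suppose that a branch $\mathcal B$ lies in $\{\mu\ge0,\ \omega\ge\omega_0\}$ for some $\omega_0>0$. On $\mathcal L_I$ we have $|\mu|\le\max_{k\in I}\|A_k\|$. Also, $\omega$ is bounded above on $\mathcal B$. Otherwise a sequence of profiles $X$ would tend to a constant, and averaging (3) would give an eigenvalue $\mu\ge0$ of some $A_k$ with $k\in I$. Thus $\mathcal B$ is compact.

Choose $\varepsilon\in(0,1)$ smaller than a decay rate of $F$, and such that no $A_k$ with $k\in I$ has an eigenvalue in $[-\varepsilon,\infty)$. By the Šura-Bura theorem, a compact component of a locally compact Hausdorff space has arbitrarily small compact open neighborhoods. Let $\mathcal U\subset\{\mu>-\varepsilon\}$ be such a neighborhood of $\mathcal B$ in $\mathcal L_I$.

The homogeneous fields
$$F^\tau=\tau F+(1-\tau)(A_0x,-z),\qquad 0\le\tau\le1,$$
induce smooth flows on the unit sphere. A point of period $P$ lifts to a solution with $\xi(P)=\mathrm e^{\mu P}\xi(0)$. If $x\ne0$, it determines continuously a point of $\mathcal L_I$, with $\omega=2\pi/P$ and gain $\tau k(\xi(t))+(1-\tau)k_0$. Let $\Gamma\subset\Pi$ be the preimage of $\mathcal U$.

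This set is open in $\Pi$. It contains no rest points, since these would give real eigenvalues above $-\varepsilon$. It is also compact, because it cannot accumulate on $x=0$. Indeed, the flow of $F^\tau$ there is $\mathrm e^{-(1-\tau)t}\Phi_{\tau t}$, whose exponents are below $-\varepsilon$.

At $\tau=1$ the slice of $\Gamma$ is empty, so the index is zero. At $\tau=0$, perturb $A_0$ slightly so that its poles have distinct real parts. The orbits counted by the index are then finitely many covers of eigenplane circles, and there is at least one. Each has fixed-point index
$$\operatorname{sign}\prod_\lambda\big(1-\mathrm e^{(\lambda-\mu)P}\big),$$
where $\lambda$ runs over the eigenvalues of the linear field outside that eigenplane. Conjugate pairs contribute positive factors. So do the real eigenvalues, which are all below $\mu$. The total index is positive, a contradiction. ∎

**Remark 1.** Part (a) excludes all PBCs if $N(0)=0$ and $D(0)<0$, that is, if $G$ has a zero at the origin and an odd number of right half-plane poles. Part (b) requires $D(s)>0$ at every real zero $s\ge0$ of $N$. This is the parity interlacing property, which is necessary and sufficient for stabilization by a stable LTI controller [11].

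### 4.3 A necessary and sufficient condition

Let $J$ be a bounded open interval of allowed gains, let $k_0\in J$ give simple poles, and let $\alpha\ge0$. Let $\mathcal D$ be the set of roots of $D+kN$ as $k$ ranges over the closed complex disc with diameter $\bar J$.

**Assumption 2.** There is $\omega_0>0$ such that $\mathcal D$ misses the half-lines $\{\mu+i\nu\omega_0:\mu\ge-\alpha\}$, $\nu\in\mathbb Z$, and such that $\operatorname{Im}\lambda_j>\omega_0$ whenever $\operatorname{Re}\lambda_j\ge-\alpha$.

The circle criterion asks $\mathcal D$ to miss an entire half-plane, whereas Assumption 2 concerns only a family of half-lines. It holds for all sufficiently short intervals $J$ around $k_0$ if $A_0$ has no eigenvalue in $[-\alpha,\infty)$.

**Theorem 3.** *Under Assumption 2, the following are equivalent.*

*(i) Some homogeneous PBC, of any order and with sector contained in $J$, gives a rate larger than $\alpha$.*

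*(ii) For some compact interval $I\subset J$ containing $k_0$, the branch of every pole passes $-\alpha$.*

*For $\alpha=0$, the rate requirement in (i) may be replaced by GAS.*

*Proof.* Theorem 1, applied with a slightly larger $\alpha$, shows that (ii) implies (i).

For the converse, the substitution $\xi\mapsto\mathrm e^{\alpha t}\xi$ shifts $A$ by $\alpha$ and replaces $f_c$ by $f_c+\alpha z$. We may therefore assume that $\alpha=0$ and that the loop is GAS. Let $I\subset J$ be a compact interval containing the sector and $k_0$. The half-line with $\nu=0$ shows that Theorem 2(c) applies, and that all real poles are negative.

Take a point of $\mathcal L_I$. Let $Y_\nu$ and $V_\nu$ be the Fourier coefficients of $Y=cX$ and $kY$, and put $s_\nu=\mu+i\nu\omega$. Equation (3) gives
$$D(s_\nu)Y_\nu+N(s_\nu)V_\nu=0.$$
Let $\bar k$ and $d$ be the center and radius of $J$. By Lemma 1, $Y\not\equiv0$, so Parseval's identity gives
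$$\sum_\nu|V_\nu-\bar kY_\nu|^2<d^2\sum_\nu|Y_\nu|^2.$$
Hence some ratio $V_\nu/Y_\nu$ lies in the disc, and the corresponding $s_\nu$ lies in $\mathcal D$.

It follows that $\mathcal L_I$ has no point with $\mu\ge0$ and $\omega=\omega_0$. A branch that does not pass $0$ thus stays in $\{\omega>\omega_0\}$, contrary to Theorem 2(c). ∎

### 4.4 Stabilization with a freely chosen sector

**Theorem 4.** *Let $\alpha>0$. In each of the following cases, some PBC of order $2n+2$, with globally Lipschitz $f_c$ and ISS $z_2$-dynamics, gives rate $\alpha$.*

*(a) The relative degree is at least two, and some $A_k$ has no eigenvalue in $[-\alpha,\infty)$. In this case the PBC can be chosen homogeneous.*

*(b) The relative degree is at least three, and $N(0)\ne0$.*

*The sector depends on the plant and on $\alpha$, and may contain gains of both signs.*

*Proof.* Choose $k_0$ with simple poles. In case (a), choose it so that all real poles are below $-\alpha$. Poles with real part below $-\alpha$ are left fixed. For the others we construct deformations with zero defect. Their gains lie in a compact interval, so Propositions 1 and 2 apply in any sector containing that interval in its interior.

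Use controller canonical coordinates. For $\omega\ne0$ and a smooth $2\pi$-periodic function $h$, put
$$\Lambda=\mu+\omega\partial_\theta,\qquad X=(h,\Lambda h,\dots,\Lambda^{n-1}h),\qquad Y=N(\Lambda)h,\qquad U=D(\Lambda)h.$$
If $U=-kY$ for a smooth $k$, then $X$ solves (3). If also $Y\not\equiv0$, then $X$ never vanishes.

*Step 1: a local correction.* Let $\beta$ be smooth, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. Given $\theta_0$, solve
$$D(\Lambda)q=U,\qquad q(\theta_0)=\dots=q^{(n-1)}(\theta_0)=0.$$
To *flatten at $\theta_0$ with width $\delta$* means to subtract $\beta((\theta-\theta_0)/\delta)\,q$ from $h$. Afterwards, $U=0$ for $|\theta-\theta_0|\le\delta/2$.

For $i\le n$, the $i$th derivative of the correction is $O(|\theta-\theta_0|^{n-i})$. The resulting changes in $Y$ and $Y'$ therefore satisfy
$$\Delta Y=O(|\theta-\theta_0|^r),\qquad \Delta Y'=O(|\theta-\theta_0|^{r-1}).\tag{10}$$
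These bounds are uniform in $\delta$ and over compact families. Since $r\ge2$, flattening at a simple zero of $Y$ with small width preserves the zero set and keeps that zero simple.

*Step 2: nonreal poles.* Join $\lambda_j$ to $\{\operatorname{Re}\lambda<-\alpha\}$ by a smooth path in the open upper half-plane that avoids the zeros of $N$. Along it, take
$$h=\operatorname{Re}\big(\mathrm e^{i\theta}/N(\lambda)\big),\qquad\text{so that } Y=\cos\theta.$$
At $\lambda_j$ we have $U=-k_0Y$.

Keep $\lambda=\lambda_j$ at first, and switch on the corrections at $\pm\pi/2$ with a factor that rises from zero to one. Then follow the path with the full corrections. Throughout, the zeros of $Y$ are simple and $U$ vanishes at them. So $k=-U/Y$ is smooth, and $\phi_j=|w_j|X(\arg w_j)$ gives a homogeneous deformation. This proves (a).

*Step 3: real poles.* Move $\mu$ to the left of $-\alpha$, using $h=1$ and $k=-D(\mu)/N(\mu)$. It remains to cross the real zeros of $N$. Since $N(0)\ne0$, each lies in a small interval $[\mu^-,\mu^+]$ that excludes $0$ and has $N(\mu^\pm)\ne0$.

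Fix $\Omega>0$ so large that $N(\mu+i\Omega\mu)\ne0$ on all these intervals. Put $\omega=\Omega\mu$ and
$$h=1+a\operatorname{Re}\frac{\mathrm e^{i\theta}}{N(\mu+i\omega)},\qquad\text{so that } Y=N(\mu)+a\cos\theta.$$
Cross each interval in five stages:

1. With $\mu=\mu^+$ and $a=0$, switch on the flattening at $0$ and $\pi$, with width $\delta$.
2. Raise $a$ above $\max_{[\mu^-,\mu^+]}|N|$.
3. Move $\mu$ to $\mu^-$.
4. Lower $a$ to zero.
5. Switch the flattening off.

Take $\delta$ small. If $a<\frac12\min|N(\mu^\pm)|$, then $Y$ has no zeros. For the remaining values of $a$, we use $r\ge3$. By (10),
$$Y'=-a\sin\theta+O(|\theta-\theta_0|^2)$$
on the supports of the corrections. Thus $Y'$ vanishes only at $0$ and $\pi$, and $U$ already vanishes near those points.

Now flatten at each zero of $Y$ whose distance from $\{0,\pi\}$ is at least $\delta/4$, using a common small width $\delta'<\delta/8$. These zeros are uniformly simple and depend smoothly on the parameters. The new correction is zero whenever that distance is at most $3\delta/8$, so the family stays smooth.

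The zero set of $Y$ is unchanged, and $U$ now vanishes near all of it. Hence $k=-U/Y$ extends smoothly by zero. Concatenate the stages smoothly and set
$$\phi_j(w_j,\tau)=w_j\,X_\tau(\Omega\log|w_j|),\qquad k^j(w_j,\tau)=k_\tau(\Omega\log|w_j|).$$
Along $\dot w_j=\mu w_j$, the phase advances at rate $\Omega\mu=\omega$. The defect is therefore zero, and the scaling condition holds with $R=\mathrm e^{2\pi/\Omega}$. This proves (b). ∎

**Remark 2.** In Step 3, the logarithm of the amplitude serves as a clock. This is where homogeneity is given up. The clock stops at $\mu=0$, which is where Theorem 2(a) obstructs every PBC.

## 5 Examples

### 5.1 A sign-preserving sector with no stabilizing gain

Let
$$G(s)=\frac{s}{s^4-s^3+27s^2-47s+100}.$$
Every $A_k$ has trace one. By Liouville's formula, no constant or preassigned time-varying gain stabilizes this plant. However,
$$D+N=(s^2-2s+4)(s^2+s+25),\qquad D+64N=(s^2+s+4)(s^2-2s+25).$$

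For $k\in[1,64]$ there are no real roots, because
$$D+kN=s^2(s^2-s+1)+26s^2+(k-47)s+100>0\qquad(s\in\mathbb R).$$
There are no roots with $|s|^2=10$ either. On that circle, $(D+kN)/s^2$ has imaginary part $-(k-37)\operatorname{Im}s/10$. For $k=37$, its real part is at least $7-2\sqrt{10}>0$.

As $k$ rises from $1$ to $64$, the unstable pair thus stays inside the circle and ends at real part $-\frac12$. The other pair already has real part $-\frac12$ at $k_0=1$. By Theorem 1, every rate below $\frac12$ is achieved by a PBC with sector $[\frac12,65]$. The same controller stabilizes all the detectable passive plants of [1].

### 5.2 A plant without parity interlacing

The plant
$$G(s)=\frac{s-1}{(s-2)(s+1)^3}$$
has $N(1)=0$ and $D(1)<0$. No stable LTI controller stabilizes it, and by Theorem 2(b) no homogeneous PBC does. By Theorem 4(b), PBCs achieve every decay rate for it. If the numerator is replaced by $s$, then Theorem 2(a) excludes all PBCs.

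Some restriction on the relative degree is needed in Theorem 4(b). The plant
$$\dot x_1=x_1+x_2,\qquad \dot x_2=x_1+u,\qquad y=x_2$$
has $r=1$ and $N(0)\ne0$. Every bounded gain leaves its positive quadrant invariant, and $x_1$ grows there.

## 6 Conclusion

For minimal single-input single-output linear plants, a PBC can combine separate ways of moving individual poles into one time-invariant output feedback. For homogeneous PBCs under Assumption 2, this describes exactly when a prescribed rate can be exceeded. With a free sector, it gives arbitrary rates for all plants with relative degree at least three and no zero at the origin.

The results are not a complete classification. We have not removed the zero-frequency alternative in Theorem 2(c), nor decided the free-sector cases outside Theorems 2 and 4. The constructions also give no useful bound on the transient constant.
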